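\documentclass[a4paper]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\title{Shortest Temporal Exploration with a Linear Number of Edges}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
An agent must visit all $n$ vertices of a graph whose edges change over $L$ time steps and which is connected at every step. It knows the future, crosses at most one edge per step, and pays only for the edges it crosses. Balev, Sanlaville and Toullalan showed that $O(n^{1.5})$ edges suffice once $L$ is of order $n^{3.5}$, and they conjectured a linear bound.
We prove that, for an absolute constant $C$ and every $L\geq Cn^2$, there is an exploration with
\[2n+O\Big(n\min\Big\{\log^3 n,\ \frac{\log^5 n}{(\log L)^{1/4}}\Big\}\Big)\]
edges. In particular, a quasi-polynomial lifetime guarantees an exploration with $(2+o(1))n$ edges, which is optimal even for static graphs.
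We also prove that no polynomial lifetime suffices: to guarantee $O(n)$ edges one needs $L\geq n^{\Omega(\log n/\log\log n)}$. The lifetime at which linear explorations always exist is therefore $2^{(\log n)^{\Theta(1)}}$.
\end{abstract}

\section{Introduction}
When the links of a network come and go, a traveller can often shorten a trip by waiting for a better connection. Such a network is described by a \emph{temporal graph}, a sequence $(G_1,\dots,G_L)$ of graphs on the same $n$ vertices. Its members are the \emph{snapshots} and $L$ is the \emph{lifetime}. Arriving early and using few edges are different goals in a temporal graph, already for travel between two vertices~\cite{bui}.

Michail and Spirakis~\cite{ms} introduced the problem of visiting all vertices. As in most of the later work, we assume that every snapshot is connected. The earliest arrival time is then $\Theta(n^2)$ in the worst case~\cite{ehk}. Better bounds are known in terms of the average $D$, over all vertices, of the largest degree that the vertex has in a snapshot. Bastide et al.~\cite{bastide} obtained $O(n^{3/2}\sqrt{D\log n})$ time steps, Meintrup~\cite{meintrup} improved this to $O(nD\log^3(1+n/D))$, and Carnevale~\cite{carnevale} proved a lower bound of $\Omega(nD\log(2n/D))$ for $D$ above a constant.

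The Shortest Temporal Exploration Problem (STEXP), introduced by Balev, Sanlaville and Toullalan~\cite{bst}, counts traversed edges instead. An upper bound on time also bounds the number of edges, but the bounds above are at least quadratic when $D$ is of order $n$. The dependence on degrees disappears if two moves per step are allowed~\cite{two,bastide}, which the STEXP forbids. The main theorem of~\cite{bst} gives $O(n^{1.5})$ edges whenever $L\geq 12n^{3.5}+4n$, and we know of no better published bound for general snapshots. Its authors conjecture that $O(n)$ edges and $O(n^2)$ time steps can be achieved together.

A static star explored from its centre needs $2n-3$ edges, whatever the lifetime. Conversely, if $L\geq 2n^{n-1}$, then one of the $n^{n-2}$ possible spanning trees occurs in $2n$ snapshots, and $2n-3$ edges suffice. The question is how much time the agent needs in order to approach this static bound. Table~\ref{tab} shows the known results and ours.

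\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Lifetime} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{References}\\ \hline
$n^2$ & $2n-3$ & $O(n^2)$ & \cite{ms}\\ \hline
$12n^{3.5}+4n$ & $2n-3$ & $O(n^{1.5})$ & \cite{bst}\\ \hline
$2n^{n-1}$ & $2n-3$ & $2n-3$ & pigeonhole principle\\ \hline\hline
$n^a\geq Cn^2$ & $\Omega\big(\frac{n\log n}{a\log a}\big)$ & $O(n\log^3 n)$ & Theorems \ref{thm:main} and \ref{thm:lower}\\ \hline
$2^{C\varepsilon^{-4}\log^{20}n}$ & $2n-3$ & $(2+\varepsilon)n$ & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\caption{Worst-case number of edges in the STEXP. Here $C$ is a large constant and $0<\varepsilon\leq1$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Our contributions}\medskip

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} proves the bound stated in the abstract, which strengthens the main theorem of~\cite{bst} over its whole range of lifetimes. The term $O(n\log^3n)$ comes from adapting a Markov chain of Meintrup~\cite{meintrup}, and it serves as a subroutine. Our main contribution is the other term, which gives the asymptotically optimal $(2+o(1))n$ edges at a quasi-polynomial lifetime. For polynomial lifetimes our bound remains $O(n\log^3 n)$.

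Section~\ref{sec:lower} shows that this increase in lifetime cannot be avoided. Linear explorations may fail to exist for every lifetime $n^{o(\log n/\log\log n)}$. In particular, the conjecture of~\cite{bst} is false as stated, and it becomes true when quadratic time is replaced by quasi-polynomial time.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\geq2$, $\log$ has base two, and implicit constants are absolute unless stated otherwise.

\begin{definition}[Temporal graph]
A temporal graph $\mathcal G=(G_1,\dots,G_L)$ is a sequence of connected undirected graphs on a common set $V$ of $n$ vertices.
\end{definition}

\begin{definition}[Journey]
A journey is a walk whose edges are assigned strictly increasing time steps, each edge being present in the snapshot of its step. Its length is its number of edges, counted with repetition, and may be zero. An exploration is a journey that begins at a prescribed vertex $s$ and visits all of $V$.
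\end{definition}

\begin{definition}[Distances]
For an interval $W$ of time steps, $G_W$ is the union of the snapshots $G_t$ with $t\in W$. We write $d_W$ for the distance in $G_W$ and $d_t$ for the distance in $G_t$. The set of vertices at distance at most $r$ in $G_W$ from a vertex or a set $S$ is denoted $B_W(S,r)$.
\end{definition}

If $W_1,W_2,\dots$ are disjoint intervals in increasing order, then $(G_{W_1},G_{W_2},\dots)$ is a temporal graph, and each of its journeys is a journey of $\mathcal G$ for a suitable choice of time steps. We may thus apply statements about snapshots to the graphs $G_{W_i}$.

\section{The STEXP in the general case}\label{sec:general}
We first find an interval of time whose parts resemble the whole. During this interval the agent follows a tour of a spanning tree and skips the portions that are too expensive when their turn comes. The missed vertices are gathered into connected sets of small total size, and each set is visited by a closed detour. The lemmas are proved in the appendix.

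The first lemma turns short paths in snapshots into short journeys. It refines the labelling argument of~\cite{bst} by allowing some slack in the length.

\begin{lemma}\label{lem:short}
Let $u\in V$, let $0\leq r<\rho$, and let $T$ be a set of time steps. All but at most $(n-1)\rho/(\rho-r)$ steps $t\in T$ have the following property: for every $v$ with $d_t(u,v)\leq r$, there is a journey from $u$ to $v$ of length less than $\rho$ that uses only steps of $T$. The same holds for journeys from $v$ to $u$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:short}. \end{proof}

The next lemma provides the detours. Its proof uses doubly stochastic transitions arranged according to the ruler sequence $1,2,1,4,1,2,1,8,\dots$, together with a bound on return probabilities. This scheme is due to Meintrup~\cite{meintrup}. Our transitions are different, because their cost must be independent of the degrees and proportional to the size of a tree containing the set to be visited.

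\begin{lemma}\label{lem:set}
There is a positive integer $C_1$ with the following property. Let $X\subseteq V$ and $w\geq1$, and let $T$ be a set of $C_1n^2$ time steps. Suppose that for each $t\in T$, some tree of $G_t$ with at most $w$ edges contains $X$. Then from every vertex of $X$ there is a closed journey of length $O(w\log^3n)$ that visits $X$ and uses only steps of $T$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:set}. \end{proof}

We now say what it means for the parts of an interval to resemble the whole. Let $N$ be the power of two with $2n\leq N<4n$, let $\mathcal S=\{1,2,4,\dots,N\}$, and let $\lambda=|\mathcal S|=O(\log n)$. For every step $t$, fix a spanning tree of $G_t$ and a closed walk $x^t_0,\dots,x^t_{2n-2}$ from $s$ that uses each tree edge twice. Put $x^t_i=s$ for $2n-2<i\leq N$.

For an interval $I$ and $r\in\mathcal S$, let $\mu_{I,r}$ be the distribution of the pair $(x^t_a,x^t_{a+r})$, where $t$ is uniform in $I$ and $a$ is an independent uniform multiple of $r$ in $[0,N)$.

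\begin{definition}[Stable interval]
Let an interval $I$ be divided into $M$ intervals of equal length, called windows. For a window $W$, a scale $r\in\mathcal S$ and a vertex $v$, put
\[\alpha_{W,r}=\mu_{I,r}\{(x,y):d_W(x,y)>r\},\qquad \Delta_{W,r}(v)=1-\frac{|B_W(v,r)|}{|B_I(v,r)|}.\]
The interval is $\delta$-stable if
\[\frac1M\sum_W\sum_{r\in\mathcal S}\Big(\alpha_{W,r}+\frac1n\sum_{v\in V}\Delta_{W,r}(v)\Big)\leq\delta.\]
\end{definition}

A stable interval is found by passing to smaller intervals while a bounded potential decreases. Arguments of this kind are known from the prediction of arbitrary sequences~\cite{drucker,fkt,qv}.

\begin{lemma}\label{lem:stable}
Let $M\geq2$ be an integer, let $\delta>0$, and let $h=\lceil3\lambda\ln n/\delta\rceil$. If $L\geq M^h$, then there is a $\delta$-stable interval with $M$ windows.
\end{lemma}
\begin{proof} See Appendix~\ref{app:stable}. \end{proof}

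Stability is a statement about averages, whereas an exploration may not miss a single vertex. The following lemma bridges this gap. If even one edge of $G_I$ has its ends far apart in $G_W$, then many balls around that edge have lost vertices. For a parameter $\theta>0$ and a set $A\subseteq V$, define the weights
\[\omega_{W,r}(A)=\sum_{v\in A}\Big(\theta+\frac{\Delta_{W,r}(v)}{\theta}\Big),\qquad \omega_W(A)=\sum_{r\in\mathcal S}\omega_{W,r}(A).\]

\begin{lemma}\label{lem:tree}
Let $W$ be a window of $I$, let $S\subseteq V$ induce a connected subgraph of $G_I$, and let $R\in\mathcal S$. If $\omega_W(B_I(S,2R))<R/3$, then some tree of $G_W$ with at most $4|S|+8R$ edges contains $S$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:tree}. \end{proof}

We turn to the construction. Let $0<\eta\leq1$, to be chosen later, and set
\[\theta=\eta^2/\lambda,\qquad\delta=\eta^4/\lambda,\qquad q=2C_1n^3,\qquad M=4Nq.\]
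Suppose that $I$ is a $\delta$-stable interval with $M$ windows. Then
\begin{equation}\label{eq:weight}
\frac1M\sum_W\omega_W(V)\leq n(\lambda\theta+\delta/\theta)=2\eta^2n.
\end{equation}
Group the windows into $4N$ \emph{slots} of $q$ consecutive windows, numbered from $0$. Choose $t_0\in I$ and $\sigma\in\{0,\dots,2N-1\}$ uniformly and independently, and write $x_i=x_i^{t_0}$. Each index $a\in[0,N)$ receives the \emph{detour slot} $\sigma+2a$ and the \emph{travel slot} $\sigma+2a+1$.

A \emph{segment} is an interval of indices $[a,a+r]\subseteq[0,N]$, where $r\in\mathcal S$ divides $a$. Its length is $r$. It is \emph{blocked} if $d_W(x_a,x_{a+r})>r$ for more than half of the windows $W$ in the travel slot of $a$. The segment $[0,N]$ is not blocked, since $x_0=x_N$. Starting from it, replace a segment of length at least two by its halves whenever neither half is blocked. The process ends with a division of $[0,N]$ into unblocked \emph{final segments}. An index in the interior of a final segment is \emph{skipped}. Let $\Lambda$ be the total length of the final segments of length at least two.

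\begin{lemma}\label{lem:pass}
There is a journey from $s$, of length at most $2n-2+\Lambda$, that stays at $x_a$ throughout the detour slot of each index $a\in[0,N)$ that is not skipped. It misses at most $\Lambda$ vertices. Moreover, $\mathbb E[\Lambda]\leq32\eta n$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:pass}. \end{proof}

We call this the \emph{main journey}. It remains to decide where the detours start. Let $\mathcal S'$ consist of the powers of $32$ in $\mathcal S$, including $1$. For $r\in\mathcal S'$, an \emph{$r$-anchor} is a multiple $a$ of $r$ with $0\leq a<2n-2$. Every vertex is within distance $r$ in $G_I$ of $x_a$ for some $r$-anchor $a$. An $r$-anchor $a$ is \emph{marked} if at least one of the following holds:
\begin{itemize}
\item it is skipped;
\item it is \emph{heavy}, meaning that $|B_I(x_a,9r)|>r/\eta$;
\item it is \emph{unsafe}, meaning that $\omega_W(B_I(x_a,4r))\geq r/3$ for more than half of the windows $W$ in its detour slot.
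\end{itemize}
Let $Z_r$ be an inclusion-maximal set of marked $r$-anchors whose vertices $x_a$ are pairwise more than $18r$ apart in $G_I$. There may be many marked anchors, but few balls are needed to cover them.

\begin{lemma}\label{lem:marks}
For each $r\in\mathcal S'$ we have $\mathbb E[r|Z_r|]\leq105\eta n$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:marks}. \end{proof}

Put $\Gamma=\Lambda+\sum_{r\in\mathcal S'}r|Z_r|$. As in the usual construction of a hierarchy of nets, we link each missed vertex to $Z_1$, then to $Z_{32}$, and so on, stopping at the first unmarked anchor.

\begin{lemma}\label{lem:groups}
If $\Gamma<n/16$, then the vertices missed by the main journey are covered by at most $n$ sets $S_j$ with the following properties. Each $S_j$ induces a connected subgraph of $G_I$. It has a scale $r_j\in\mathcal S'$ and an unmarked $r_j$-anchor $a_j$ such that $x_{a_j}\in S_j\subseteq B_I(x_{a_j},2r_j)$. Finally, $\sum_j(|S_j|+r_j)=O(\Gamma)$.
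\end{lemma}
\begin{proof} See Appendix~\ref{app:groups}. \end{proof}

These lemmas give the main result.

\begin{theorem}\label{thm:main}
Every temporal graph with lifetime $L\geq C_1n^2$ has, from every starting vertex, an exploration of length at most
\[2n+O\Big(n\min\Big\{\log^3n,\ \frac{\log^5n}{(\log L)^{1/4}}\Big\}\Big).\]
In particular, there is a constant $C$ such that for every $0<\varepsilon\leq1$, a lifetime $L\geq2^{C\varepsilon^{-4}\log^{20}n}$ guarantees an exploration of length at most $(2+\varepsilon)n$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:set} with $X=V$ and $w=n-1$ gives an exploration of length $O(n\log^3n)$. For the second term, let
\[\eta=\frac{C_2\log n}{(\log L)^{1/4}},\]
where $C_2$ is a large constant, and let $c\in(0,1)$ be a small constant. If $\eta>c/\log n$, then the second term of the minimum is $\Omega(\log^3n)$ and we are done. So assume that $\eta\leq c/\log n$.

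With the parameters chosen above, $\log M=O(\log n)$, and the exponent in Lemma~\ref{lem:stable} is $h=O(\eta^{-4}\log^3n)$. Thus $h\log M=O(C_2^{-4}\log L)$, which is at most $\log L$ when $C_2$ is large enough. A $\delta$-stable interval therefore exists.

By Lemmas~\ref{lem:pass} and~\ref{lem:marks}, we can fix $t_0$ and $\sigma$ so that $\Gamma=O(\eta n\log n)$. This is less than $n/16$ when $c$ is small enough. Take the main journey and the sets $S_j$ of Lemma~\ref{lem:groups}.

Consider a set $S_j$. Its anchor is not skipped, so the main journey waits at $x_{a_j}\in S_j$ throughout the detour slot of $a_j$. The anchor is not unsafe, and $B_I(S_j,2r_j)\subseteq B_I(x_{a_j},4r_j)$. Hence Lemma~\ref{lem:tree} applies with $R=r_j$ in at least $q/2=C_1n^3$ windows of this slot. Call these windows \emph{good} for $S_j$. By Lemma~\ref{lem:set}, any $C_1n^2$ of them allow a closed journey from $x_{a_j}$ that visits $S_j$ and has length $O((|S_j|+r_j)\log^3n)$.

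Several sets may share a slot. In that case, serve first the set whose first $C_1n^2$ good windows end earliest, and repeat in the remainder of the slot. Serving one set uses up at most $C_1n^2$ good windows of any other set. There are at most $n$ sets, so all of them are served in disjoint intervals of time.

Inserting the detours into the main journey gives an exploration of length at most
\[2n-2+\Lambda+O(\Gamma\log^3n)\leq2n+O(\eta n\log^4n)=2n+O\Big(\frac{n\log^5n}{(\log L)^{1/4}}\Big).\qedhere\]
\end{proof}

\section{The STEXP with a restricted lifetime}\label{sec:lower}
We now show that a linear bound needs more than polynomial time. The construction moves target vertices between branches so that one of them always evades the agent. This idea appears in the lower bounds on arrival time of Erlebach, Hoffmann and Kammer~\cite{ehk} and of Carnevale~\cite{carnevale}. Since waiting is free in the STEXP, we move the targets on many time scales at once.

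\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, all $a\geq2$ and all $L\leq n^a$, there is a temporal graph with $n$ vertices and lifetime $L$, together with a starting vertex, such that every exploration has length $\Omega\big(\frac{n\log n}{a\log a}\big)$.
\end{theorem}
\begin{proof}
Every exploration has length at least $n-1$, so we may assume that $a\leq(\log n)/5$. Put $w=\lceil4a\rceil\leq\log n$ and
\[m=\lfloor\sqrt n\rfloor,\quad B=\lceil n^{1/4}\rceil,\quad g=\Big\lfloor\frac{n}{4m(w+1)}\Big\rfloor,\quad\ell=mg,\quad p=\Big\lfloor\frac{\log n}{6\log(4w)}\Big\rfloor.\]
For large $n$ we have $\ell=\Theta(n/w)$, $p\geq1$ and $4\leq Bw\leq m\leq\ell$. We construct a temporal graph of lifetime $B^w\geq L$ with no exploration of length at most $p\ell/2$. Its first $L$ snapshots prove the theorem.

\textbf{The graph.} There are $w+1$ permanent paths, called \emph{lanes} and numbered $0,\dots,w$. Each starts at $s$ and has $2\ell$ edges, and they are otherwise disjoint. For $1\leq c\leq m$, the lane vertices at distance $\ell+cg$ from $s$ are the \emph{sites} of \emph{column} $c$. Each column also has $\lfloor n^{1/3}\rfloor$ further vertices, its \emph{targets}. This uses fewer than $n$ vertices, and the others are permanent leaves adjacent to $s$.

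For $1\leq j\leq w$, divide the lifetime into \emph{periods of level $j$}, each of length $B^j$. Every target holds one bit for each period. At step $t$, let $j$ be the largest level at which the target's bit for the period containing $t$ is $1$, with $j=0$ if there is none. The target is then a leaf adjacent to the site of its column in lane $j$. Every snapshot is a tree.

A \emph{pattern} prescribes the bits of at most $pw$ periods, with at most $p$ of them equal to $1$. We choose the bits so that, in every column, every pattern is matched by some target. To see that this is possible, set each bit to $1$ independently with probability $1/w$. A target matches a given pattern with probability at least
\[w^{-p}(1-1/w)^{pw}\geq(4w)^{-p}\geq n^{-1/6}.\]
So a given column has no matching target with probability $\exp(-\Omega(n^{1/6}))$. There are at most $(2B^w+1)^{pw}=2^{O(\log^4n)}$ patterns and $m$ columns, and a union bound applies.

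\textbf{A column that is seldom visited.} Consider a journey from $s$ of length at most $p\ell/2$. Its position at a step means its position at the beginning of that step. Give the targets of column $c$ the height $\ell+cg$, and give every other vertex its distance from $s$ as height. A move changes the height by at most one.

Call a period of level $j$ \emph{mixed} if the agent is at a site in a lane below $j$ at one of its steps, and at a site in a lane numbered at least $j$ at another. During a period of level $j$, no target switches between these two families of lanes, because its bits at levels $j$ and above do not change. In a mixed period the agent therefore goes from a site to $s$ and on to another site, which takes at least $2\ell$ moves. It follows that each level has at most $p/4$ mixed periods. No period of level $1$ is mixed, since $B<2\ell$.

For each step, take the unmixed period of largest level that contains it. These periods, called \emph{pieces}, partition the lifetime. A piece is either the whole lifetime or one of the $B$ parts of a mixed period, so there are at most $1+Bwp/4$ pieces.

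Say that a piece \emph{meets} a column if the agent is at a site of that column at some step of the piece. Passing from one column to another takes at least $g$ moves. The number of pairs consisting of a piece and a column that it meets is thus at most
\[1+\frac{Bwp}4+\frac{p\ell}{2g}\leq pm.\]
Hence some column $c$ is met by at most $p$ pieces.

\textbf{A target that is missed.} For each piece $\Pi$ that meets column $c$, prescribe bits as follows, where $j$ is the level of $\Pi$. All periods of higher level that contain $\Pi$ receive $0$. The period $\Pi$ receives $1$ if the sites occupied during $\Pi$ lie in lanes below $j$, and $0$ otherwise. The first rule concerns only mixed periods and the second only unmixed ones, so the rules are consistent. They define a pattern, which some target of column $c$ matches.

Suppose that the agent is at a site of column $c$ at some step, and let $j$ be the level of the piece containing that step. If the agent's lane is below $j$, the target is attached to lane $j$. Otherwise the target is attached to a lane below $j$. The agent is never adjacent to this target, so the journey is not an exploration.
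\end{proof}

The bound of Theorem~\ref{thm:lower} is $O(n)$ only if $a=\Omega(\log n/\log\log n)$. Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}
Fix $K>2$. Let $L_K(n)$ be the least lifetime at which every temporal graph on $n$ vertices has, from every starting vertex, an exploration of length at most $Kn$. Then, with constants depending on $K$,
\[\Omega\Big(\frac{\log^2n}{\log\log n}\Big)\leq\log L_K(n)\leq O(\log^{20}n).\]
\end{corollary}

\section{Conclusion}
Given quasi-polynomial time, a temporal graph with connected snapshots can be explored with $(2+o(1))n$ edges, as a static graph can. Polynomial time does not guarantee a linear number of edges. Two gaps remain. For polynomial lifetimes $L\geq C_1n^2$, the worst-case number of edges lies between $\Omega(n\log n)$ and $O(n\log^3n)$. For linear explorations, we have not optimised the exponent $20$, and we conjecture that a lifetime of $n^{O(\log n)}$ is enough to guarantee $O(n)$ edges.

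\appendix
\section{Proofs of the lemmas}

\subsection{Lemma \ref{lem:short}}\label{app:short}
\begin{proof}
Process the steps of $T$ in order. Let the label $\ell(v)$ be the minimum of $\rho$ and the length of a shortest journey from $u$ to $v$ that uses the steps processed so far. Labels are nonnegative and never increase, and their initial sum is $(n-1)\rho$.

Suppose that the property fails at $t$ for a vertex $v$. Then $\ell(v)=\rho$ throughout. Let $u=v_0,\dots,v_j=v$ be a path of $G_t$ with $j\leq r$, and let $\ell$ and $\ell'$ be the labels just before and just after step $t$. Since $\ell'(v_i)\leq\ell(v_{i-1})+1$,
\[\sum_{i=1}^j\big(\ell(v_i)-\ell'(v_i)\big)\geq\sum_{i=1}^j\big(\ell(v_i)-\ell(v_{i-1})-1\big)=\rho-j\geq\rho-r.\]
This can happen at most $(n-1)\rho/(\rho-r)$ times. Reversing time gives the statement for journeys to $u$.
\end{proof}

\subsection{Lemma \ref{lem:set}}\label{app:set}
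\begin{proof}
Divide $T$ into successive \emph{blocks} of $40n$ steps. By Lemma~\ref{lem:short} with $r=w$ and $\rho=2w$, one block suffices to go from any vertex of $X$ to any other with at most $2w$ edges.

We prove the following claim for an absolute constant $c>0$. If $Y\subseteq X$ has $k\geq1$ elements, then from any vertex of $X$, within any $k$ successive blocks, the agent can visit at least $ck$ vertices of $Y$ and stop in $Y$, using $O(w\log^2n)$ edges. The lemma follows by applying the claim repeatedly to the unvisited part of $X$ and then returning to the start. This takes $O(\log n)$ rounds and at most $n/c+1$ blocks.

\textbf{The transitions.} Number the blocks $0,\dots,k-1$. For each step $t$, order $Y$ cyclically by first appearance in a depth-first tour of the given tree, and let $\pi_t$ map each vertex to its successor. The distances between successive vertices sum to at most $2w$. Hence, for every integer $j$,
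\begin{equation}\label{eq:shift}
\sum_{u\in Y}d_t(u,\pi_t^j(u))\leq2w|j|.
\end{equation}

Let $b=\lceil\log n\rceil$. For $1\leq i<k$, let $2^{\nu(i)}$ be the largest power of two dividing $i$, and put $a_i=\min\{k,b2^{\nu(i)}\}$. Choose a step $t$ of block $i$, an integer $j\in[0,a_i)$ and a sign, uniformly and independently. For $u,v\in Y$ define
\[K_i(u,v)=\Pr[\pi_t^{\pm j}(u)=v],\qquad r_i(u)=1+10\,\mathbb E\big[d_t(u,\pi_t^{\pm j}(u))\big].\]
The matrix $K_i$ is symmetric and doubly stochastic, and its entries are at most $1/a_i$. By~\eqref{eq:shift}, the average of $r_i$ over $Y$ is at most $1+20wa_i/k$.

Call a pair $u,v$ \emph{usable} if block $i$ contains a journey from $u$ to $v$ and a journey from $v$ to $u$, each of length at most $2(r_i(u)+r_i(v))$. Fix $u$ and let $v=\pi_t^{\pm j}(u)$. By Markov's inequality, $d_t(u,v)>r_i(u)$ with probability at most $1/10$. Lemma~\ref{lem:short}, applied in both directions with $r=r_i(u)$ and $\rho=2r_i(u)$, excludes fewer than $4n$ of the $40n$ steps. So the pair is usable with probability at least $4/5$.

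Obtain $P_i$ from $K_i$ by moving the entry of every unusable pair to the diagonal of its row. Usability is symmetric, so $P_i$ is symmetric and doubly stochastic. Entry by entry,
\begin{equation}\label{eq:lazy}
P_i\leq K_i+\tfrac15\mathrm{Id}.
\end{equation}

\textbf{The length.} Let $y_0$ be uniform in $Y$, and let $y_0,\dots,y_{k-1}$ be the Markov chain with transitions $P_1,\dots,P_{k-1}$. Every $y_i$ is uniform. The agent reaches $y_0$ in block $0$ and goes from $y_{i-1}$ to $y_i$ in block $i$. The expected length is at most
\[2w+4\sum_{i=1}^{k-1}\Big(1+\frac{20wa_i}k\Big)=O(w\log^2n),\]
because $k\leq w+1$ and $\sum_{i=1}^{k-1}2^{\nu(i)}\leq k(1+\log k)$.

\textbf{The number of distinct vertices.} Consider a product of $h\geq1$ consecutive matrices $P_i$, and let $g=\lfloor\log h\rfloor$. For $0\leq j\leq g$, its indices include at least $2^j\geq j+1$ multiples of $2^{g-j}$. We can therefore choose distinct indices $i_0,\dots,i_g$ with $2^{g-j}$ dividing $i_j$.

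Apply~\eqref{eq:lazy} at $i_0$. In the term containing the identity, apply it at $i_1$, and continue in this way. Multiplying a matrix on either side by a doubly stochastic matrix does not increase its largest entry. So every entry of the product is at most
\[\sum_{j=0}^g\frac{5^{-j}}{a_{i_j}}+5^{-g-1}\leq\sum_{j=0}^g5^{-j}\Big(\frac1k+\frac{2^{j-g}}b\Big)+5^{-g-1}=O\Big(\frac1k+\frac1{bh}+\frac1{h^2}\Big).\]
This bounds $\Pr[y_i=y_{i+h}]$, and its sum over $1\leq h<k$ is $O(1)$. The number $Q$ of ordered pairs $(i,i')$ with $y_i=y_{i'}$ thus has expectation $O(k)$.

By Markov's inequality, there is an outcome in which both $Q$ and the length are at most three times their expectations. By the Cauchy--Schwarz inequality, this outcome visits at least $k^2/Q=\Omega(k)$ distinct vertices of $Y$. This proves the claim.
\end{proof}

\subsection{Lemma \ref{lem:stable}}\label{app:stable}
\begin{proof}
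Let $H$ denote entropy with natural logarithms. For an interval $I$, define
\[\Phi(I)=\sum_{r\in\mathcal S}\Big(H(\mu_{I,r})+\frac1n\sum_{v\in V}\ln|B_I(v,r)|\Big).\]
Then $0\leq\Phi(I)\leq3\lambda\ln n$.

Divide $I$ into $M$ windows of equal length. The distribution $\mu_{I,r}$ is the average of the distributions $\mu_{W,r}$. Writing $A_W$ for the support of $\mu_{W,r}$, we obtain
\[H(\mu_{I,r})-\frac1M\sum_WH(\mu_{W,r})=\frac1M\sum_W\sum_{z\in A_W}\mu_{W,r}(z)\ln\frac{\mu_{W,r}(z)}{\mu_{I,r}(z)}.\]
By Jensen's inequality, the inner sum is at least $-\ln\mu_{I,r}(A_W)\geq1-\mu_{I,r}(A_W)$. Every pair in $A_W$ is at distance at most $r$ in $G_W$, so this is at least $\alpha_{W,r}$. We also have $\ln|B_I(v,r)|-\ln|B_W(v,r)|\geq\Delta_{W,r}(v)$.

Consequently, if $I$ is not $\delta$-stable, then some window satisfies $\Phi(W)<\Phi(I)-\delta$. Start with $I=[1,M^h]$ and pass to such a window whenever the current interval is not stable. Doing so $h$ times would make $\Phi$ negative. Hence one of the first $h$ intervals, whose lengths are all multiples of $M$, is $\delta$-stable.
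\end{proof}

\subsection{Lemma \ref{lem:tree}}\label{app:tree}
\begin{proof}
We first show that, if $r\in\mathcal S$ and $uv$ is an edge of $G_I$ with $d_W(u,v)>4r$, then
\begin{equation}\label{eq:charge}
\omega_{W,r}(B_W(u,2r))\geq r/3.
\end{equation}
Let $m=|B_W(u,2r)|$. A shortest path from $u$ to $v$ in $G_W$ shows that $m>2r$, and that each of $B_W(u,r/4)$ and $B_W(v,r/4)$ has more than $r/4$ vertices.

Take $y\in B_W(u,r/4)$. The ball $B_W(y,r)$ lies in $B_W(u,2r)$, so it has at most $m$ vertices and is disjoint from $B_W(v,r/4)$. On the other hand, $B_I(y,r)$ contains $B_W(y,r)$. It also contains $B_W(v,r/4)$, because of the edge $uv$ and the inequality $2\lfloor r/4\rfloor+1\leq r$. Therefore
\[\Delta_{W,r}(y)\geq\frac{r/4}{m+r/4}\geq\frac r{8m}.\]
There are more than $r/4$ such vertices $y$, so
\[\omega_{W,r}(B_W(u,2r))\geq\theta m+\frac{r^2}{32\theta m}\geq\frac r{\sqrt8}\geq\frac r3.\]
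This proves~\eqref{eq:charge}.

Now put $A=B_I(S,2R)$. For $r\in\mathcal S$ with $r\leq R$, join two vertices of $S$ when their distance in $G_W$ is at most $4r$, and let $\kappa_r$ be the number of components obtained. Suppose that $\kappa_r\geq2$. Since $S$ is connected in $G_I$, we can choose in each component a vertex $u$ that has a $G_I$-neighbour in another component. The balls $B_W(u,2r)$ around the chosen vertices are disjoint, lie in $A$, and satisfy~\eqref{eq:charge}. Thus $r\kappa_r\leq3\omega_{W,r}(A)$.

As $\omega_W(A)<R/3$, it follows that $\kappa_R=1$. It also follows that $r(\kappa_r-1)\leq3\omega_{W,r}(A)$ for every $r\leq R$ in $\mathcal S$.

The components at scale $1$ can be connected internally by fewer than $|S|$ paths of $G_W$ in total, each of length at most $4$. Passing from scale $r$ to scale $2r$ takes at most $\kappa_r-1$ further paths, each of length at most $8r$. At scale $R$ we have a connected subgraph of $G_W$ that contains $S$ and has at most $4|S|+24\omega_W(A)\leq4|S|+8R$ edges. Take a spanning tree of it.
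\end{proof}

\subsection{Lemma \ref{lem:pass}}\label{app:pass}
\begin{proof}
Let $[a,a+r]$ be a final segment and put $r'=\min\{r,n-1\}$. The segment is not blocked, so $d_W(x_a,x_{a+r})\leq r'$ in at least $q/2>n(n-1)$ windows of the travel slot of $a$. Lemma~\ref{lem:short}, with radius $r'$ and $\rho=r'+1$, gives a journey from $x_a$ to $x_{a+r}$ of length at most $r$ within this slot. If $x_a=x_{a+r}$, we take the empty journey.

Follow these journeys in order and wait between them. The agent is then at $x_a$ throughout the detour slot of every index $a$ that is not skipped. Final segments of length one contribute at most $2n-2$ edges, since $x_i=s$ for $i\geq2n-2$. The other final segments contribute at most $\Lambda$ edges. At most $\Lambda$ indices are skipped, so at most $\Lambda$ vertices are missed.

For a fixed index $a$, the travel slot is uniform among $2N$ of the $4N$ slots, independently of $t_0$. A uniform window of this slot therefore equals any given window with probability at most $2/M$. By Markov's inequality,
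\[\Pr\big[[a,a+r]\text{ is blocked}\big]\leq\frac4M\sum_W\Pr_{t_0}\big[d_W(x_a,x_{a+r})>r\big].\]
Multiply by $r$, sum over the $N/r$ segments of length $r$, and then sum over $r$. The expected total length of the blocked segments is at most $\frac{4N}M\sum_W\sum_r\alpha_{W,r}\leq4N\delta$. Every final segment of length at least two has a blocked half, and these halves are distinct. Hence $\mathbb E[\Lambda]\leq8N\delta\leq32\eta n$.
\end{proof}

\subsection{Lemma \ref{lem:marks}}\label{app:marks}
\begin{proof}
We count three kinds of anchors in $Z_r$.

\textbf{Skipped anchors.} A segment of length $r'$ has at most $r'/r$ multiples of $r$ in its interior. So at most $\Lambda/r$ anchors are skipped, which is at most $32\eta n/r$ in expectation.

\textbf{Heavy anchors.} The balls $B_I(x_a,9r)$ with $a\in Z_r$ are disjoint. So $Z_r$ contains at most $\eta n/r$ heavy anchors.

\textbf{Unsafe anchors that are not heavy.} Fix $t_0$. This determines the set $A$ of $r$-anchors that are not heavy. We claim that each vertex $y$ lies in at most $3/\eta$ of the balls $B_I(x_a,4r)$ with $a\in A$.

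Suppose that $y$ lies in $k\geq1$ of them, and let $a_0$ be one of the corresponding anchors. For each of these $k$ anchors $a$, with at most one exception, we have $a+r\leq2n-2$. The $r$ moves of the tour from $x_a$ to $x_{a+r}$ then take place inside $B_I(x_{a_0},9r)$. This ball has at most $r/\eta$ vertices, so it spans at most $r/\eta$ edges of the spanning tree, and the tour uses each of them twice. Hence $(k-1)r\leq2r/\eta$, which proves the claim.

As for travel slots, a uniform window in the detour slot of $a$ equals any given window with probability at most $2/M$. Two applications of Markov's inequality give
\[\Pr_\sigma[a\text{ is unsafe}]\leq\frac{12}{rM}\sum_W\omega_W(B_I(x_a,4r)).\]
By the claim and~\eqref{eq:weight}, the sum of these probabilities over $a\in A$ is at most
\[\frac{12}r\cdot\frac3\eta\cdot2\eta^2n=\frac{72\eta n}r.\]
Adding the three bounds gives $\mathbb E[r|Z_r|]\leq105\eta n$.
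\end{proof}

\subsection{Lemma \ref{lem:groups}}\label{app:groups}
\begin{proof}
All paths and distances in this proof are taken in $G_I$. We maintain a family of \emph{active} sets, each connected and containing a distinguished root. The sets may overlap. Initially they are the singletons of the missed vertices.

Process the scales $r\in\mathcal S'$ in increasing order. At the start of round $r$, every active set will lie within distance $r$ of its root. For each active set, choose an $r$-anchor $a$ such that $x_a$ is within distance $r$ of the root, and add the vertices of a shortest path from the root to $x_a$. The set now lies in $B_I(x_a,2r)$. There are two cases.
\begin{itemize}
\item If $a$ is unmarked, the set stops being active. It becomes one of the sets $S_j$, with $r_j=r$ and $a_j=a$.
\item If $a$ is marked, then by maximality some $z\in Z_r$ satisfies $d_I(x_a,x_z)\leq18r$. Add the vertices of a shortest path from $x_a$ to $x_z$, and make $x_z$ the root. The set lies within distance $20r\leq32r$ of its new root.
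\end{itemize}
At the end of the round, replace active sets that have the same root by their union. At most $|Z_r|$ sets remain active, and the invariant holds for the next round.

The largest scale $r\in\mathcal S'$ satisfies $r>N/32\geq n/16>\Gamma$. For this scale $Z_r$ is empty, so no set remains active at the end. The sets $S_j$ thus cover all missed vertices. There are at most $n$ of them, since sets are never split.

Let $m_r$ be the number of sets active at the start of round $r$. Then $m_1\leq\Lambda$ and $m_{32r}\leq|Z_r|$. In round $r$, each active set gains at most $19r$ vertices, and it contributes $r$ to $\sum_jr_j$ if it stops. Therefore
\[\sum_j(|S_j|+r_j)\leq\Lambda+20\sum_{r\in\mathcal S'}rm_r\leq21\Lambda+640\sum_{r\in\mathcal S'}r|Z_r|=O(\Gamma).\qedhere\]
\end{proof}

\end{document}
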